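# When non-integrated depths determine the distribution of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the law of a random continuous function can be recovered from its depth. For laws with α-Hölder paths and uniformly bounded marginal densities, the band depth of order $j$ determines every law if and only if $j>1+1/\alpha$. Nothing is assumed about the support or about positivity of the depth. The classical sum of the orders $2,\dots,J$, $J\ge3$, is injective on laws with $C^1$ paths and uniformly bounded marginal densities, and on a class of Brownian-type laws. Under a continuity condition, we identify exactly which laws are determined by the band depth of order two and by the half-region depth. Finally, we prove a continuity theorem for the adjusted band depth of any order. Uniform convergence of the depths always implies convergence of the finite-dimensional distributions. It is equivalent to weak convergence precisely at those limits whose curves almost surely avoid the envelopes of the support.

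*AMS subject classifications:* 62G05, 62G20, 60B10.

*Keywords:* Band depth; Characterization; Functional data; Half-region depth; Weak convergence.

## 1. Introduction: the characterization problem for functional depth

Data depth is meant to do for complex data what the distribution function does on the real line. A distribution function can be estimated uniformly, it determines the distribution, and its convergence describes weak convergence. One would like a depth to have all three properties.

For random curves, two prominent depths are the band depth and the half-region depth of López-Pintado and Romo [9,10]. Gijbels and Nagy [5] examined the first property for these non-integrated depths. They exhibited failures of uniform consistency and introduced an adjusted band depth that repairs them. Nagy et al. [15] went on to study the continuity of functional depths under weak convergence.

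The other two properties concern what has been learned once the depth is known. The second is the characterization problem. The halfspace depth in $\mathbb R^d$ determines empirical measures [17] and certain other atomic measures [6], but not all measures [14]; see [16] for a survey. Wynne and Nagy [18] describe the functional version as a major open problem. They solve it for $h$-depths with suitable kernels on Hilbert spaces, by viewing these depths as kernel mean embeddings. Related uniqueness theorems for potentials in function spaces are due to Linde [8].

The functionals in [8,18] are linear in the measure. Band and half-region depths are not, and they can degenerate to zero, as shown by Chakraborty and Chaudhuri [3] and Kuelbs and Zinn [7]. We know of no published characterization theorem for them. This paper gives sharp answers in several settings.

Section 2 fixes the notation.

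Section 3 treats band depth. Evaluating the depth at rapidly oscillating curves reveals the law of all bands whose edges do not meet. This leads to a sharp threshold relating the order of the depth to the smoothness of the data (Theorem 1). We then consider the family of all orders, the classical sum of orders, and order two. The section ends with an exact continuity theorem for the adjusted band depth (Theorem 5), which is proved in the Appendix.

Section 4 gives an exact criterion for the half-region depth under a continuity condition. Section 5 discusses the infimal depth, a consequence for testing, and the cases left open.

## 2. Preliminaries and notations

Let $\mathcal C=C([0,1])$ carry the uniform norm. A *law* is a Borel probability measure on $\mathcal C$. We write $x\le y$, or $x<y$, if the inequality holds at every point. The curves $X,X_1,X_2,\dots$ are independent with law $P$, and $P^j$ is the product measure. The *marginals* of $P$ are the laws of $X(t)$.

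Fix weights $a_2,\dots,a_J\ge0$ with sum one, and put $g(s)=\sum_j a_js^j$. Let $N$ be independent of the curves with $\mathbb P(N=j)=a_j$, and set
$$m=\min_{i\le N}X_i,\qquad M=\max_{i\le N}X_i .$$
The *band depth* is
$$BD(x;P)=\mathbb P(m\le x\le M).$$
When $a_j=1$ we call it the band depth of order $j$ and write $BD_j$. Equal weights give the sum of orders used in [9], up to a constant factor.

Let $w:[0,\infty)\to[0,1]$ be continuous and non-increasing, with $w(0)=1$ and $w(r)\to0$ as $r\to\infty$. The *adjusted band depth* is
$$aBD(x;P)=\mathbb E\,w(\mathrm d(x,B)),\qquad B=\{y\in\mathcal C:m\le y\le M\}.$$
Truncating $x$ at $m$ and $M$ shows that the uniform distance from $x$ to $B$ is
$$\mathrm d(x,B)=\max\{0,\ \max(x-M),\ \max(m-x)\}.\tag{1}$$
With $F_P(x)=P(X\le x)$ and $\bar F_P(x)=P(X\ge x)$, the *half-region depth* is
$$HD(x;P)=\min\{F_P(x),\bar F_P(x)\}.$$

A depth $D$ *determines* $P$ if $D(\cdot;Q)=D(\cdot;P)$ implies $Q=P$, where $Q$ is an arbitrary law.

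A *box* is a set $S=\{y:y(t_i)\in I_i,\ i\le k\}$ with intervals $I_i\subset\mathbb R$. Two laws that agree on boxes coincide. Let $\nu_P$ be the law of $(m,M)$ on $\mathcal C^2$. The curves $X_1,\dots,X_N$ all lie in $S$ if and only if $m$ and $M$ do, so
$$\nu_P(S^2)=g(P(S)).\tag{2}$$
Since $g$ is strictly increasing on $[0,1]$, $P$ can be recovered from $\nu_P$.

An *antichain* is a subset of $\mathcal C$ containing no pair $y<z$. Some results use one of the following conditions.

**(C)** For every $x\in\mathcal C$, $P(\max(X-x)=0)=P(\min(X-x)=0)=0$.

**(A)** Every closed antichain is $P$-null.

Both conditions pass to every $Q\ll P$. The sets in (C) are closed antichains, so (A) implies (C).

Under (C), the functions $F_P(x)=P(X<x)$ and $\bar F_P(x)=P(X>x)$ are continuous. The marginals are continuous as well, so $P$ has no atoms. Indeed, if a compact set $K\subset\{y:y(t)=v\}$ had positive mass, the continuous function $x=\sup_{y\in K}y$ would violate (C).

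Condition (A) holds if $X=Y+Ze$, where $e>0$ is a fixed curve and the real variable $Z$ has no atoms and is independent of $Y$. This is because a line in direction $e$ meets an antichain at most once. Examples are the smoothed continuous processes of [7], and all Gaussian laws with $\operatorname{Cov}(X(\cdot),X(t_0))>0$ for some $t_0$.

The next lemma is a version of the uniqueness argument in the Choquet–Kendall–Matheron theorem; see [12].

**Lemma 1.** *Let $T$ be a compact metric space. Let $V\subset C(T)$ be open and such that $y\le x\in V$ implies $y\in V$. Two finite Borel measures that agree on $G_x=\{y:y<x\}$ for all $x\in V$ have the same restriction to $V$.*

**Proof.** The sets $G_x$, $x\in V$, are open subsets of $V$ and form a π-system. Let $V_0$ be countable and dense in $V$. For $y\in V$ and $\varepsilon>0$, some $x\in V_0$ satisfies $y<x<y+\varepsilon$. Hence the sets $G_x$, $x\in V_0$, cover $V$, and
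$$\{y\in V:y(t)<v\}=\bigcup\{G_x:x\in V_0,\ x(t)<v\}.$$
So the π-system generates the Borel sets of $V$ and contains a countable cover of $V$. The uniqueness theorem for measures applies. ∎

## 3. Band depth

### 3.1. Recovering the thick bands

Call a pair $(L,U)\in\mathcal C^2$ *thick* if $L<U$, and let $\mathcal O$ be the set of thick pairs. Thus $(m,M)$ is thick exactly when there is no time at which all $N$ curves coincide.

**Proposition 1.** *Let $\nu,\nu'$ be finite measures on $\mathcal C^2$. If $\nu(L\le x\le U)=\nu'(L\le x\le U)$ for all $x$ in a dense subset of $\mathcal C$, then $\nu=\nu'$ on $\mathcal O$.*

**Proof.** Fix $l<u$. Choose $x_k$ in the dense set within distance $1/k$ of
$$t\mapsto l(t)+(u(t)-l(t))\sin^2(k\pi t).\tag{3}$$
If $L<l$ and $u<U$, then $L\le x_k\le U$ for all large $k$. Conversely, if $L\le x_k\le U$ for infinitely many $k$, then $L\le l$ and $u\le U$. This holds because every $t$ is within $1/k$ of a point where the squared sine is $0$, and of a point where it is $1$. Fatou's lemma gives
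$$\nu(L<l,\ u<U)\le\nu'(L\le l,\ u\le U).$$
Apply this to $(l-\varepsilon,u+\varepsilon)$ and let $\varepsilon\downarrow0$. Then exchange $\nu$ and $\nu'$. It follows that the two measures agree on $\{L<l,\ u<U\}$.

Now regard $(L,-U)$ as a function on two disjoint copies of $[0,1]$, and apply Lemma 1 with $V=\{(y_1,y_2):y_1+y_2<0\}$. ∎

**Corollary 1.** *If $\nu_P(\mathcal O)=1$, then $BD$ determines $P$.*

**Proof.** If $Q$ has the same depth, then $\nu_Q=\nu_P$ on $\mathcal O$. Both are probability measures, so they coincide everywhere. Apply (2). ∎

### 3.2. A sharp threshold for the order

For $0<\alpha\le1$, let $\mathcal H_\alpha$ consist of the laws whose paths are almost surely α-Hölder and whose marginals have densities bounded uniformly in $t$. The density bound may depend on the law, and the Hölder constant may be random.

**Theorem 1.** *Let $j\ge2$ and $0<\alpha\le1$.*

*(i) If $j>1+1/\alpha$, then $BD_j$ determines every $P\in\mathcal H_\alpha$.*

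*(ii) If $j\le1+1/\alpha$, there are infinitely many Gaussian laws in $\mathcal H_\alpha$ for which $BD_2,\dots,BD_j$ all vanish identically.*

**Proof.** (i) Let $K$ bound the marginal densities. Suppose that $X_1,\dots,X_j$ have Hölder constants at most $R$ and coincide at some time. Then, at one of the points $0,1/n,\dots,1$, we have $|X_i-X_1|\le2Rn^{-\alpha}$ for all $i$. Conditioning on $X_1$ bounds the probability of this by
$$(n+1)(4KRn^{-\alpha})^{j-1}.$$
The bound tends to zero because $\alpha(j-1)>1$. As $R$ is arbitrary, $\nu_P(\mathcal O)=1$, and Corollary 1 applies.

(ii) There is a $1/(j-1)$-Hölder map of $[0,1]$ onto $[0,1]^{j-1}$; see [11]. Composing it with spherical coordinates gives a $1/(j-1)$-Hölder map $\gamma$ onto the unit sphere of $\mathbb R^j$. For $\sigma>0$ and $Z$ standard normal in $\mathbb R^j$, put
$$X(t)=\sigma\langle Z,\gamma(t)\rangle .$$
Its marginals are $N(0,\sigma^2)$ and $\alpha\le1/(j-1)$, so its law is in $\mathcal H_\alpha$.

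Take independent copies $Z_1,\dots,Z_j$ and condition on their differences. There is a time $\tau$ at which $\gamma(\tau)$ is orthogonal to all the differences. At that time all $j$ curves equal $\sigma\langle\bar Z,\gamma(\tau)\rangle$, where $\bar Z$ is the sample mean. Since $\bar Z$ is independent of the differences, this common value is conditionally $N(0,\sigma^2/j)$. For any $x$, it equals $x(\tau)$ with probability zero. Hence $BD_j(x;P)=0$. Finally, $BD_i\le BD_j$ for $i\le j$. ∎

In particular, order three suffices on $\mathcal H_1$. Without any smoothness, the family of all orders still suffices when the marginals are continuous.

**Theorem 2.** *Let $P$ have continuous marginals and let $Q$ be any law. If $BD_j(\cdot;P)=BD_j(\cdot;Q)$ for infinitely many $j$, then $P=Q$.*

**Proof.** Let $S$ be a box with $P(S)>0$. Let $\pi_j$ be the probability that $j$ independent curves from $P(\cdot\mid S)$ span a thick band.

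We claim that $\pi_j\to1$. An infinite sample from $P(\cdot\mid S)$ is almost surely dense in the support of that law. If each initial segment of the sample coincided at some time, compactness would give a time $t$ at which the whole sample coincides. Evaluation at $t$ would then be constant on the support, contradicting the continuity of the marginals.

For the orders in question, Proposition 1 gives
$$Q(S)^j\ge\nu_Q(\mathcal O\cap S^2)=\nu_P(\mathcal O\cap S^2)=\pi_jP(S)^j .$$
Taking $j$th roots shows that $Q(S)\ge P(S)$ for every box. The complement of a box is a finite disjoint union of boxes, so equality holds. ∎

### 3.3. The sum of orders

Corollary 1 does not settle the classical sum $BD_2+\dots+BD_J$. Two curves usually cross with positive probability, so the term of order two is only partly visible, and it has to be separated from the other terms. We do this for two classes of laws.

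Let $\mathcal S$ be the class of laws with $C^1$ paths and uniformly bounded marginal densities. Let $\mathcal R$ be the class of laws for which three independent curves almost surely span a thick band and
$$\mathbb P\big(X_1<X_2,\ X_2(\tfrac12)-X_1(\tfrac12)<\varepsilon\big)=o(\varepsilon^2)\qquad(\varepsilon\downarrow0).\tag{4}$$

**Theorem 3.** *If $a_2>0$ and $a_3>0$, then $P\mapsto BD(\cdot;P)$ is injective on $\mathcal S$ and injective on $\mathcal R$.*

**Proof.** Let $P,Q$ be in the same class and have the same depth, so that $\nu_P=\nu_Q$ on $\mathcal O$. In both classes, bands of three or more curves are almost surely thick; for $\mathcal S\subset\mathcal H_1$ this was shown in the proof of Theorem 1. Since $[0,1]$ is connected, two curves span a thick band exactly when they belong to
$$\Gamma=\{(y,z):y<z\text{ or }z<y\}.$$

*The class $\mathcal R$.* For every box $S$,
$$\sum_{j\ge3}a_j\big(P(S)^j-Q(S)^j\big)=a_2(Q^2-P^2)(S^2\cap\Gamma).$$
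The terms on the left have a common sign. Therefore
$$a_3|P(S)-Q(S)|^3\le a_2(P^2+Q^2)(S^2\cap\Gamma).$$
Split $[-R,R)$ into $n$ equal half-open intervals $I$, and apply this inequality to the boxes $S_I=S\cap\{y:y(\frac12)\in I\}$. By (4),
$$\sum_I|P(S_I)-Q(S_I)|^3=o(n^{-2}).$$
Hölder's inequality gives $\sum_I|P(S_I)-Q(S_I)|\to0$. Letting $R\to\infty$ yields $P(S)=Q(S)$.

*The class $\mathcal S$.* We use Bulinskaya's lemma [2]: a process on $[0,1]$ with $C^1$ paths and uniformly bounded marginal densities almost surely has no zero at which its derivative also vanishes. It applies to the difference of two independent curves from $P$, or from $Q$.

Suppose that the maximum of a sample is $C^1$. Two curves attaining it at the same interior time would have equal derivatives there, which almost surely does not happen. By connectedness, the maximum is then one of the sample curves. The same holds for the minimum.

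Let $\Gamma_j$ be the Borel set of $j$-tuples whose band is thick and has two $C^1$ edges. Under either law, $\Gamma_2=\Gamma$ up to a null set, and almost every triple in $\Gamma_3$ contains a pair from $\Gamma$. Splitting $\mathcal O\cap S^2$ according to whether both edges are $C^1$ gives two identities:
$$\sum_{j\ge2}a_j(P^j-Q^j)(S^j\cap\Gamma_j)=0,\tag{5}$$
$$\sum_{j\ge3}a_j(P^j-Q^j)(S^j\setminus\Gamma_j)=0.\tag{6}$$

Suppose that $P\ne Q$. Put $\mu=P+Q$, $p=dP/d\mu$ and $q=1-p$. Enumerate the sets $\{y:y(t)\le v\}$ with $t,v$ rational. The first $n$ of them generate a partition into boxes; let $S_n(y)$ be the cell containing $y$. The partitions generate the Borel sets. Apply martingale convergence to $|p-c|$ for all rational $c$, and recall that $\mu$ has no atoms. We obtain a curve $y$ such that, with $S_n=S_n(y)$,
$$p(y)\ne q(y),\qquad 0<s_n:=\mu(S_n)\to0,\qquad \int_{S_n}|p-p(y)|\,d\mu=o(s_n).$$
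Consequently, uniformly over Borel sets $G\subset S_n^j$,
$$(P^j-Q^j)(G)=\big(p(y)^j-q(y)^j\big)\mu^j(G)+o(s_n^j).$$

In (5) with $S=S_n$, the terms with $j\ge3$ are $O(s_n^3)$. Hence $\mu^2(S_n^2\cap\Gamma)=o(s_n^2)$. Since almost every triple in $\Gamma_3$ contains an ordered pair, it follows that
$$(P^3+Q^3)(S_n^3\cap\Gamma_3)=o(s_n^3).$$
Now (6) reads $a_3(p(y)^3-q(y)^3)s_n^3=o(s_n^3)$, a contradiction. ∎

**Example 1.** Let $X$ be a Brownian motion with any positive volatility, started from an independent variable with a bounded density. Three copies never coincide, because planar Brownian motion does not hit points.

A Brownian motion started at $v>0$ stays positive for time $1/2$ with probability $O(v)$. Apply this on both sides of $t=1/2$, using the symmetry of the killed heat kernel. The probability in (4) is then $O(\int_0^\varepsilon v^2dv)=O(\varepsilon^3)$.

By Hölder's inequality, every law with an $L^4$ density with respect to this one satisfies (4) with the bound $O(\varepsilon^{9/4})$. By Girsanov's theorem, $\mathcal R$ therefore contains all diffusions with constant positive volatility, bounded drift and bounded initial density.

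### 3.4. Order two

Order two lies below the threshold of Theorem 1 for every α. Here the answer depends on the structure of the ordered pairs.

Call $P$ *balanced* if $\mathbb Ef(X)=0$ for every bounded Borel function $f$ such that
$$f(X_1)+f(X_2)=0\quad\text{almost surely on }\{X_1<X_2\}.\tag{7}$$

**Theorem 4.** *The depth $BD_2$ determines every balanced law, and in particular every law satisfying (A). A law satisfying (C) is determined by $BD_2$ if and only if it is balanced.*

**Proof.** Let $P$ be balanced and let $Q$ have the same depth. Define $\mu,p,q$ as above and put $f=p-q$. On $\mathcal O$ we have $\nu_P=2P^2$ and $\nu_Q=2Q^2$. By Proposition 1 and $p+q=1$,
$$0=p(y)p(z)-q(y)q(z)=\tfrac12\big(f(y)+f(z)\big)$$
for $\mu^2$-almost all $y<z$. Balance gives $\int f\,dP=0$. Also $\int f\,d\mu=0$, so
$$\int f^2\,d\mu=\int f\,(2p-1)\,d\mu=0 .$$
Thus $P=Q$.

Assume (A), and let $f$ satisfy (7). The ordered pairs within $\{f>0\}$ form a null set. As the relation $<$ is open, the support of the restriction of $P$ to $\{f>0\}$ is an antichain. Hence $P(f>0)=0$, and likewise $P(f<0)=0$. So $P$ is balanced.

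For the converse, we first show that (C) implies
$$BD_2(x;P)=2\,\mathbb P(X_1<x<X_2).\tag{8}$$
Almost surely, $X_1-x$ has no rational zero. If it takes both signs, the closures of $\{t:X_1(t)>x(t)\}$ and $\{t:X_1(t)<x(t)\}$ are non-empty and cover $[0,1]$. They therefore share a point $t$. The band can then contain $x$ only if $X_2(t)=x(t)$, which has conditional probability zero. The same argument applies to $X_2$. Condition (C) excludes touching, and (8) follows.

Suppose now that (C) holds and that $f$ satisfies (7) with $\mathbb Ef(X)\ne0$. By (8), it suffices to find $Q\ll P$, $Q\ne P$, with $Q^2=P^2$ on $\mathcal O$.

If $f(X)$ takes both signs with positive probability, then $\theta\mapsto\mathbb Ee^{\theta f(X)}$ tends to infinity in both directions and has non-zero derivative at $0$. It thus equals $1$ at some $\theta\ne0$. Take $dQ=e^{\theta f}dP$.

Otherwise, (7) shows that almost no ordered pair has a member in $\{f\ne0\}$. This set has positive mass and $P$ has no atoms. We obtain $Q$ by reweighting $P$ inside it. ∎

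**Example 2.** Let $X(t)=3\zeta+Z_1\cos2\pi t+Z_2\sin2\pi t$. Here $(Z_1,Z_2)$ is uniform on the unit disc, and $\zeta$ is an independent sign with $\mathbb P(\zeta=1)=\rho\in(0,1)$. Condition (C) holds because boundaries of planar convex sets are Lebesgue-null.

Two curves are strictly ordered exactly when their signs differ. The solutions of (7) are therefore the multiples of $\zeta$. So $BD_2$ determines this law if and only if $\rho=1/2$.

### 3.5. A continuity theorem for the adjusted band depth

Put
$$\Delta(P,Q)=\sup_{x\in\mathcal C}|aBD(x;P)-aBD(x;Q)|.$$
Weak convergence $Q_n\Rightarrow P$ implies $\Delta(Q_n,P)\to0$; compare [5,15]. Indeed, couple the samples by Skorokhod's theorem. By (1), the distances to the two bands differ by at most the largest distance between coupled curves, and $w$ is uniformly continuous.

The converse involves the envelopes of the support,
$$l_P(t)=\inf_{y\in\operatorname{supp}P}y(t),\qquad u_P(t)=\sup_{y\in\operatorname{supp}P}y(t).$$
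These are the possibly infinite endpoints of the support of $X(t)$.

**Theorem 5.** *Let the weights and $w$ be as in Section 2, and let $P$ be any law.*

*(i) If $\Delta(Q_n,P)\to0$, then the finite-dimensional distributions of $Q_n$ converge to those of $P$. In particular, $\Delta$ is a metric on the set of all laws.*

*(ii) The equivalence of $\Delta(Q_n,P)\to0$ and $Q_n\Rightarrow P$ holds for every sequence $(Q_n)$ if and only if*
$$P\big(l_P(t)<X(t)<u_P(t)\text{ for all }t\big)=1.\tag{9}$$

The proof is in the Appendix. No tightness is assumed in (ii): under (9), it is a consequence of the convergence of the depths.

Condition (9) holds whenever all marginals are unbounded in both directions. This includes every Gaussian law with nowhere vanishing variance. It fails for Wiener measure and for every finitely supported law.

## 4. Half-region depth

Write $h=HD(\cdot;P)$. Define the *ridge* of the depth as
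$$W=\{x\in\mathcal C:\ h(x)\ge h(y)\text{ whenever }y\le x\text{ or }y\ge x\}.$$

**Theorem 6.** *Let $P$ satisfy (C). Every law with the same half-region depth as $P$ agrees with $P$ outside $W$. Moreover, $HD$ determines $P$ if and only if $P(W)=0$. In particular, $HD$ determines every law satisfying (A).*

**Proof.** Let $HD(\cdot;Q)=h$. Since $h$ is continuous, the set
$$V=\{x:h(x)<h(x+e)\text{ for some curve }e\ge0\}$$
is open. For $x\in V$, such a curve $e$, and either law,
$$\bar F(x)\ge\bar F(x+e)\ge h(x+e)>h(x).$$
Hence $F_P(x)=h(x)=F_Q(x)$. If $y\le x$, then $h(y)\le F_P(x)<h(x+e)$, so $y\in V$.

Letting $\varepsilon\downarrow0$ in $F_P(x-\varepsilon)=F_Q(x-\varepsilon)$ and applying Lemma 1 gives $P=Q$ on $V$. The same holds on the open set defined with $e\le0$. The union of these two sets is the complement of $W$. This proves the first assertion and the sufficiency of $P(W)=0$. It also shows that $W$ is closed.

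Suppose now that $P(W)>0$. We claim that $W$ contains a closed antichain $A$ with $P(A)>0$. This will prove the last assertion.

Let $A_0\subset W$ be the support of $P|_W$. If $A_0$ contained a chain $y_1<\dots<y_5$, the mass near $y_2$ and $y_4$ would give $F_P(y_3)>F_P(y_1)$ and $\bar F_P(y_3)>\bar F_P(y_5)$. Then $h(y_3)>\min\{h(y_1),h(y_5)\}$, contradicting $y_1,y_5\in W$.

So $A_0$ has a chain of maximal length. Its intersection with a small closed ball around the top of that chain has positive mass, and is an antichain by maximality. The claim follows.

Choose $Q\ll P$, $Q\ne P$, agreeing with $P$ outside $A$. We show that $Q$ has depth $h$. Fix $x$. If $A\cap\{y:y<x\}$ and $A\cap\{y:y>x\}$ are both null, then (C) shows that $F(x)$ and $\bar F(x)$ are unchanged.

Otherwise, by symmetry, let the first set have positive mass, and pick $y$ in it. No member of $A$ lies strictly above $x$ or strictly below $y$. Therefore $\bar F_Q(x)=\bar F_P(x)$ and $F_Q(y)=F_P(y)$, while
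$$F_P(x)>F_P(y)\ge h(y)\ge h(x).$$
It follows that $h(x)=\bar F_P(x)=\bar F_Q(x)$ and $F_Q(x)\ge F_Q(y)\ge h(x)$. Hence $HD(x;Q)=h(x)$. ∎

Full support alone is not enough for the half-region depth.

**Example 3.** Let $P_0$ be a centred stationary Ornstein–Uhlenbeck law. Let $\pi$ be any atomless law on the curves satisfying $y(1-t)=-y(t)$. Distinct curves of this kind are incomparable for $\le$. By symmetry, each satisfies $F_{P_0}(y)=\bar F_{P_0}(y)$.

Thus $F_\pi(x)>0$ implies both $\bar F_\pi(x)=0$ and $F_{P_0}(x)\ge\bar F_{P_0}(x)$. The same holds with the order reversed. Consequently
$$HD\big(\cdot;\tfrac12(P_0+\pi)\big)=\tfrac12HD(\cdot;P_0).$$
These mixtures all have full support and the same depth.

## 5. Discussion

The infimal depth built from pointwise univariate depths [13] depends only on the marginals. So does the integrated depth of Fraiman and Muniz [4]. Neither distinguishes a stationary Gaussian process from a random constant with the same marginal. By contrast, under the conditions of Theorems 1–6, band and half-region depths retain the entire dependence structure.

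This has a consequence for testing. Proposition 1 needs equality only on a dense set. So whenever Theorem 1, 3 or 4 separates $P$ from $Q$, their band depths differ throughout some open ball. Let $\Lambda$ be a fixed law with full support. For the empirical measures of two samples of size $n$, put
$$T_n=\int|BD(x;\hat P_n)-BD(x;\hat Q_n)|\,\Lambda(dx).$$
Each sample depth is a bounded V-statistic of degree at most $J$. Its mean absolute error is at most $c_Jn^{-1/2}$, uniformly in $x$ and in the law. By Markov's inequality, rejecting when $T_n>2c_J/(\beta\sqrt n)$ gives a test of level β. The test is consistent against every pair separated as above. It does not require the uniform consistency that was shown to fail in [5].

Two questions remain open. We have not proved that the sum of the orders $2,\dots,J$ is injective on all of $\mathcal H_\alpha$ when $J>1+1/\alpha$. Nor do we know whether, for fixed $j\ge3$, the depth $BD_j$ determines every law with full support.

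## Appendix. Proof of Theorem 5

Let $\xi$ be independent of everything else, with $\mathbb P(\xi\ge r)=w(r)$. Then $0<\xi<\infty$ almost surely. By (1),
$$aBD(x;P)=\mathbb P(m-\xi\le x\le M+\xi).$$
Let $\lambda$ and $\lambda_n$ be the laws of $(L,U)=(m-\xi,M+\xi)$ under $P$ and $Q_n$. They are concentrated on $\mathcal O$. In Steps 1–3 we assume that $\Delta_n=\Delta(Q_n,P)\to0$.

**Step 1: the upper edge.** For $l\le u$, put $E(l,u)=\{L\le l,\ u\le U\}$. If $x_k$ is the curve (3), the indicators of $E(x_k,x_k)$ converge pointwise to that of $E(l,u)$. Hence
$$|\lambda_n(E(l,u))-\lambda(E(l,u))|\le\Delta_n .$$

Fix $\varepsilon>0$. Since $\lambda(\mathcal O)=1$ and $\mathcal C$ is separable, there are curves $z_1,\dots,z_k$ such that $E=\bigcup_iE(z_i,z_i)$ satisfies $\lambda(E)>1-\varepsilon$.

Any intersection of one or more of the sets $E(z_i,z_i)$ has the form $E(l',u')$ with $l'\le u'$. This remains true after intersecting with $\{U\ge u\}$, for any $u\in\mathcal C$. By inclusion–exclusion, $\lambda_n$ and $\lambda$ differ by at most $2^k\Delta_n$ on $E$ and on $E\cap\{U\ge u\}$. They therefore differ by at most $2^{k+1}\Delta_n+\varepsilon$ on $\{U\ge u\}$. Thus
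$$\eta_n:=\sup_{u\in\mathcal C}|\lambda_n(U\ge u)-\lambda(U\ge u)|\to0 .$$

Let $I_1,\dots,I_r\subset[0,1]$ be closed intervals, single points being allowed, and let $v_1,\dots,v_r$ be real. Put
$$u_k(t)=\max_i\{v_i+1/k-k\operatorname{dist}(t,I_i)\}.$$
The events $\{U\ge u_k\}$ increase to $\{\min_{I_i}U>v_i\text{ for all }i\}$. Consequently
$$\Big|(\lambda_n-\lambda)\big(\min_{I_i}U>v_i\text{ for all }i\big)\Big|\le\eta_n.\tag{10}$$

**Step 2: removing ξ.** Let $V_n,V$ be random vectors independent of $\xi$. We claim that $V_n+\xi\mathbf 1\Rightarrow V+\xi\mathbf 1$ implies $V_n\Rightarrow V$.

As $\xi\ge0$, its characteristic function $\varphi$ extends continuously to the closed upper half-plane and is analytic inside. If it vanished on a real interval, Schwarz reflection would force it to vanish identically. Hence $\varphi(s_1+\dots+s_r)\ne0$ on a dense subset of $\mathbb R^r$. The sequence $V_n$ is tight. Every limit point has the same characteristic function as $V$ on that dense set, and hence everywhere. This proves the claim.

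Let $M^{(n)}$ be the upper envelope under $Q_n$, and let $X^{(n)}\sim Q_n$. From (10) and the claim,
$$\big(\min_{I_i}M^{(n)}\big)_{i\le r}\Rightarrow\big(\min_{I_i}M\big)_{i\le r}.\tag{11}$$
The bound (10) is uniform in the intervals, so also $M^{(n)}(t_n)\Rightarrow M(t)$ whenever $t_n\to t$.

The joint distribution function of $(M(t_i))_i$ is $g$ composed with that of $(X(t_i))_i$, and $g$ is a homeomorphism of $[0,1]$. This gives convergence of the finite-dimensional distributions, and also
$$X^{(n)}(t_n)\Rightarrow X(t)\quad\text{whenever }t_n\to t.\tag{12}$$
Taking a constant sequence shows that $\Delta(Q,P)=0$ implies $Q=P$. Part (i) is proved.

**Step 3: tightness under (9).** We show that a sudden drop of one curve appears in the upper envelope with probability bounded away from zero.

Fix $\varepsilon>0$ and a dense sequence $(y_k)$ in $\operatorname{supp}P$. The curves $\min_{k\le K}y_k$ decrease pointwise to $l_P$. By (9) and the compactness of $[0,1]$, there is $K$ such that $\ell=\min_{k\le K}y_k$ satisfies
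$$P(X>\ell+3\delta)>1-\varepsilon$$
for all sufficiently small $\delta>0$. Fix such a δ, and put
$$c=\tfrac12\min_{k\le K}P(\|X-y_k\|<\delta)>0 .$$
Then $P(X(t)<\ell(t)+\delta)\ge2c$ for every $t$. By (12), the portmanteau theorem and a subsequence argument,
$$\inf_t\mathbb P\big(X^{(n)}(t)<\ell(t)+\delta\big)\ge c\quad\text{for all large }n.\tag{13}$$

Put $t_i=i/r$ and $I_i=[t_i,t_{i+1}]$, and define
$$D_r(y)=\max_{0\le i<r}\big(y(t_i)-\min_{I_i}y\big).$$
Take $r$ so large that $\ell$ oscillates by less than δ on each $I_i$.

Consider a sample from $Q_n$ whose first curve satisfies $D_r(X_1)\ge\delta$ and $X_1(t_i)>\ell(t_i)+3\delta$ for all $i$. Condition on this curve. Choose $i$ and $\tau\in I_i$ with $X_1(\tau)\le X_1(t_i)-\delta$. By (13), with conditional probability at least $c^{J-1}$, every other curve satisfies
$$X_k(\tau)<\ell(\tau)+\delta<X_1(t_i)-\delta .$$
On that event $M^{(n)}(\tau)\le M^{(n)}(t_i)-\delta$, so $D_r(M^{(n)})\ge\delta$. Using part (i), (11) and the portmanteau theorem, we obtain
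$$\limsup_n\mathbb P\big(D_r(X^{(n)})\ge\delta\big)\le\varepsilon+c^{1-J}\,\mathbb P\big(D_r(M)\ge\delta\big).$$

The last term tends to zero as $r\to\infty$, because $M$ is continuous. The resulting bound ε holds for all small δ, and hence for all $\delta>0$. Since ε was arbitrary,
$$\lim_{r\to\infty}\limsup_n\mathbb P\big(D_r(X^{(n)})\ge\delta\big)=0\qquad(\delta>0).$$
Reflecting all curves preserves both $\Delta$ and (9), so the same holds for $-X^{(n)}$.

The modulus of continuity of $y$ at $1/r$ is at most $3\max\{D_r(y),D_r(-y)\}$. Together with part (i), the usual criterion for weak convergence in $\mathcal C$ [1, Theorem 7.5] gives $Q_n\Rightarrow P$. The reverse implication was shown in Section 3.5.

**Step 4: necessity of (9).** Suppose that (9) fails. After a reflection if necessary, the set
$$A=\{y\in\operatorname{supp}P:\ y(t)=u_P(t)\text{ for some }t\}$$
has positive mass. Since $u_P$ is lower semicontinuous, $A$ is closed and the first touching time $\tau(y)$ is a Borel function on $A$.

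Construct $X'$ from $X$ as follows. If $X\notin A$, put $X'=X$. Otherwise take the first interval $[i/n,(i+1)/n]$ containing $\tau(X)$, divide it into $n$ equal cells, and choose one uniformly at random. Add to $X$ the tent function of height one on that cell. Let $Q_n$ be the law of $X'$.

With probability tending to at least $P(A)$, the curve $X'$ changes by at least $1/2$ within time $n^{-2}$. Hence $(Q_n)$ is not tight. We show that nevertheless $\Delta(Q_n,P)\to0$.

Apply the construction independently to $X_1,\dots,X_N$, obtaining envelopes $m'\ge m$ and $M'\ge M$. Let $\omega_n$ be the largest modulus of continuity of the original curves at $1/n$. With probability at least $1-J^2/n$, no two tents occupy the same cell. On that event, suppose that the tent of $X_i$ is positive at $t$. The other curves are unchanged at $t$. Since $X_k(\tau(X_i))\le X_i(\tau(X_i))$, they satisfy
$$X_k(t)\le X_i(t)+2\omega_n .$$
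As $N\ge2$, it follows that $\|m'-m\|\le2\omega_n$ on that event. So $\|m'-m\|\to0$ in probability.

Next fix $x$, and let $t^*$ be the first maximizer of $x-M$. Given the original sample, the probability that some tent is positive at $t^*$ is at most $J/n$. Outside that event,
$$\max(x-M')=\max(x-M).$$
Let $\omega_w$ be the modulus of continuity of $w$. By (1),
$$\Delta(Q_n,P)\le J/n+\mathbb E\,\omega_w(\|m'-m\|)\to0 .$$
This completes the proof. ∎
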